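# Aggregation of Arbitrary Estimators Without Sample Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $M$ estimators computed from the same $n$ noisy observations, one would like to perform nearly as well as the best of them without withholding any data. For fixed or affine estimators, the optimal excess risk is known to be of order $\sigma^2\log M/n$. We determine it for arbitrary measurable estimators in Gaussian regression. It is of order $\sigma^2\min\{1,\log M/\sqrt n\}$, and it is asymptotic to $\sigma^2\log M/\sqrt{\pi n}$ when $1\ll\log M\ll\sqrt n$. The rate is attained by an explicit procedure that evaluates each estimator $O(\sqrt n)$ times as a black box. The lower bound holds even for procedures that know the estimators completely. If one estimator must be selected instead of a mixture, the optimal rate is $\sqrt{\log M}/n^{1/4}$, up to a polylogarithmic factor in $n$. We also obtain guarantees for policy learning over arbitrary convex feasible regions, and the optimal aggregation rate for random design with noisy binary labels.

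## 1. Introduction

Most learning pipelines use data twice: to fit several candidate models, and to choose among them or combine them. Classical theory separates these two uses. The candidates are fitted on one part of the sample and then treated as fixed. An independent part of size $n$ suffices to match the best candidate up to an excess risk of order $\log M/n$ (Nemirovski 2000, Tsybakov 2003). The benchmark in this guarantee is the best candidate trained on part of the data, which may be much worse than the best candidate trained on all of it.

In this work, we study the stronger benchmark. Leung and Barron (2006) showed that it can be met at no extra cost when the candidates are least squares projections, and later work extended this to affine estimators. Many procedures in use, such as subset selection, trees and solutions of integer programs, are not even continuous in the data. To the best of our knowledge, the optimal rate of aggregation for general candidates has remained unknown.

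The natural approach is to split off only a little information. In the Gaussian model, one can train at noise variance $(1+h)\sigma^2$ and validate at variance $(1+1/h)\sigma^2$. Validation then costs about $\log M/(hn)$. Returning to the original noise level by a total variation bound costs about $h\sqrt n$. The best trade-off is $\sqrt{\log M}/n^{1/4}$. We show that the optimal rate is the square of this quantity.

The table gives the rates for $\log M\le\sqrt n$, with scale parameters suppressed. For both tasks, reusing the training data is worth an independent validation sample of size $\sqrt n$.

| Candidates | Aggregation | Selection |
|---|---|---|
| Fixed in advance (classical) | $\log M/n$ | $(\log M/n)^{1/2}$ |
| Arbitrary functions of the data (this paper) | $\log M/\sqrt n$ | $(\log M/\sqrt n)^{1/2}$, up to logarithms |

Our contributions are as follows.

1. We give a black-box procedure that satisfies an oracle inequality with leading constant one. It requires no continuity, stability or boundedness of the candidates (Theorem 1).
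2. We prove that its remainder is optimal, including the asymptotic constant $1/\sqrt\pi$ (Theorem 2). The classical remainder cannot be recovered by allowing a larger leading constant (Proposition 1).
3. We determine the optimal rate of selection up to a polylogarithmic factor. The rate is tight up to constants when $\log M$ is at least a fixed power of $n$ (Theorems 3 and 4).
4. We extend the approach to data-driven linear optimization (Corollary 1) and to random design (Theorem 5).

Section 1.1 reviews related work, and Section 2 describes the problem and the procedure. Section 3 states the main guarantees, and Section 4 gives the extensions. All proofs are in Appendices A–C.

### 1.1 Relevant Literature

One stream of research studies the aggregation of fixed functions. Nemirovski (2000) and Tsybakov (2003) formulate the minimax problem and determine its rates. Selecting a single function is slower than mixing (Juditsky et al. 2008, Rigollet and Tsybakov 2012). These results apply to fitted estimators through sample splitting, or through the Gaussian "cloning" described above.

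A second stream avoids splitting by restricting the candidates. Sharp oracle inequalities are known for projections (Leung and Barron 2006) and for affine estimators (Dalalyan and Salmon 2012, Dai et al. 2014, Bellec 2018). Bellec and Zhang (2021) analyze selection among Lipschitz estimators by Stein's unbiased risk estimate. Baraud et al. (2014) allow arbitrary estimators. Their leading constant exceeds one, and their remainder depends on how well the estimators are approximated by low-dimensional subspaces. Our remainder depends only on $\sigma$, $n$ and $M$.

A third stream estimates out-of-sample performance by perturbing the data. The coupled bootstrap of Oliveira et al. (2024) is unbiased for the risk of any estimator at an inflated noise level. Gupta and Rusmevichientong (2021) and Gupta et al. (2024) debias the in-sample value of optimization policies. They obtain learning guarantees under structural conditions, such as weak coupling of the decision variables. Gastpar et al. (2024) and Luo and Barber (2024) prove limits on evaluating general learning algorithms.

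Our proofs use several known ideas. The weight update is Fixed Share (Herbster and Warmuth 1998), driven by a form of progressive validation (Blum et al. 1999). The difficulty of detecting a relative variance change below $n^{-1/2}$ also underlies sample amplification (Axelrod et al. 2020). The lower bounds use random binning (Slepian and Wolf 1973), leftover hashing (Impagliazzo et al. 1989) and channel dispersion (Polyanskiy et al. 2010). The resulting priors have an all-or-nothing transition of the kind studied by Niles-Weed and Zadik (2020). The recursion behind Theorem 4 is modeled on the composition of majorities of varying arity by Mossel and O'Donnell (2003).

## 2. Same-Sample Aggregation and the Noise-Path Approach

We observe
$$Y=\mu+\sigma\xi,\qquad \xi\sim N(0,I_n),$$
where $\mu\in\mathbb R^n$ is unknown and $\sigma>0$ is known. This is regression with a fixed design of $n$ points. The risk of a possibly randomized estimator $f$ is
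$$R(f,\mu)=\frac1n\,\mathbb E|f(Y)-\mu|^2,$$
where $|\cdot|$ is the Euclidean norm. The candidates are measurable maps $f_1,\dots,f_M:\mathbb R^n\to\mathbb R^n$, with $M\ge2$. The *price of aggregation* is
$$\mathrm{Agg}(n,M)=\sup_{f_1,\dots,f_M}\ \inf_{\hat f}\ \sup_{\mu\in\mathbb R^n}\Big\{R(\hat f,\mu)-\min_jR(f_j,\mu)\Big\}.$$
The estimator $\hat f$ may depend on a complete description of the candidates.

The *price of selection* $\mathrm{Sel}_b(n,M)$ is defined in the same way, with two changes. We require $\hat f(Y)\in\{f_1(Y),\dots,f_M(Y)\}$, and the candidates must satisfy $|f_i(y)-f_j(y)|\le b\sqrt n$ for all $i,j,y$.

### 2.1 Noise-Path Approach

The procedure repeatedly degrades the data, and validates the candidates on the information removed at each step.

**Degradation step.** A degradation step is a Markov kernel that maps a dataset $S_{k-1}$ to a new dataset $S_k$ and a score vector $s_k\in\mathbb R^M$. The same kernel is used at every step, and $S_0$ is the observed dataset.

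**Weight update.** Fix positive prior weights $q_1,\dots,q_M$ that sum to one, a step size $\eta>0$, a mixing rate $\beta\in(0,1/2]$ and an integer $B\ge1$. Draw $N$ uniformly from $\{0,\dots,B-1\}$ and run $N$ degradation steps. Start from $w=q$ and process the scores in the reverse order $k=N,\dots,1$:
$$v_j=\frac{w_je^{-\eta s_k(j)}}{\sum_iw_ie^{-\eta s_k(i)}},\qquad w\leftarrow(1-\beta)v+\beta q.\tag{1}$$
The final weights are applied to the candidates computed from the undegraded dataset $S_0$.

**Gaussian methodology.** Rescale so that $\sigma=1$. For $\varepsilon\in(0,1/2]$, set
$$h=\frac{\varepsilon}{32n},\qquad \beta=h\sqrt n,\qquad B=\Big\lceil\frac{32\sqrt n}{\varepsilon^2}\Big\rceil,\qquad \eta=(1-\varepsilon)h.\tag{2}$$
Let $r_j(y)$ be the projection of $f_j(y)-y$ onto the centered ball of radius $2\sqrt n$. Starting from $Y_0=Y$, the degradation step draws $W_k\sim N(0,hI_n)$ and returns
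$$Y_k=Y_{k-1}+W_k,\qquad s_k(j)=\tfrac12|r_j(Y_k)|^2+\tfrac1h\langle W_k,r_j(Y_k)\rangle.$$
The aggregate is
$$\hat f=Y+\sum_jw_jr_j(Y).\tag{3}$$
Each candidate is evaluated at most $B$ times.

*Additional notation.* For a random vector $V$, we write $\|V\|_p=(\mathbb E|V|^p)^{1/p}$. We write $\mathrm{TV}$ for total variation distance, $\chi^2(\cdot\|\cdot)$ for chi-square divergence and $\Phi$ for the standard normal distribution function. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants.

### 2.2 Motivating Examples

**Example 1 (Discontinuous regression methods).** Let $f_j(Y)$ be the fitted values of best subset selection, a regression tree or a trained network, under the $j$-th hyperparameter setting. These maps can jump, so Stein's formula does not apply to them directly.

**Example 2 (Linear optimization with estimated rewards).** A planner chooses $x\in K\subseteq[0,1]^n$ to maximize $\langle\mu,x\rangle$ and has one noisy estimate of each coefficient. A policy shrinks these estimates and solves the resulting problem. Its in-sample value is optimistically biased, and there are no repeated observations to hold out.

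## 3. Performance Guarantees

### 3.1 Aggregation

**Theorem 1 (Oracle inequality).** *For all measurable candidates, all $\mu\in\mathbb R^n$ and all $\varepsilon\in(0,1/2]$, the estimator (3) satisfies*
$$R(\hat f,\mu)\le\min_j\left\{R(f_j,\mu)+\frac{\sigma^2}{\sqrt n}\left[\Big(\frac1{\sqrt\pi}+6\varepsilon\Big)\log\frac1{q_j}+19\right]\right\}.$$

The proof views $Y$ as the result of one degradation step applied to a slightly less noisy, unobserved vector. If candidate $j$ were much better than the aggregate, the score from this step would raise its expected log-weight. However, the updated weights are those that the same procedure would compute from the less noisy vector. The two inputs have nearly the same law, so the expected log-weight cannot rise much.

**Theorem 2 (Price of aggregation).** *For all $n\ge1$ and $M\ge2$,*
$$c\,\sigma^2\min\Big\{1,\frac{\log M}{\sqrt n}\Big\}\le\mathrm{Agg}(n,M)\le C\sigma^2\min\Big\{1,\frac{\log M}{\sqrt n}\Big\}.$$
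*If $n,M\to\infty$ with $\log M=o(\sqrt n)$, then*
$$\mathrm{Agg}(n,M)=(1+o(1))\,\frac{\sigma^2\log M}{\sqrt{\pi n}}.$$

In particular, the price vanishes if and only if $\log M=o(\sqrt n)$.

For the lower bound, we reveal random hash bits of $\mu$. The Bayes error falls from order one to nearly zero within a window of $O(\sqrt n)$ bits. Some block of $\log_2M$ bits therefore accounts for a drop of order $\log M/\sqrt n$. The candidates are the Bayes estimators for the possible values of this block.

A larger leading constant does not restore the classical remainder.

**Proposition 1.** *For every $A\ge1$ there is $c_A>0$ with the following property. For all $n\ge1$ and $M\ge2$, there are candidates such that every $\hat f$ satisfies*
$$\sup_\mu\Big\{R(\hat f,\mu)-A\min_jR(f_j,\mu)\Big\}\ge c_A\sigma^2\min\Big\{1,\frac{\log^2M}{n}\Big\}.$$

### 3.2 Selection

We state the upper bound for costs of the form $\ell(x,\mu)=g(x)-\langle\mu,x\rangle$, where $g$ is any known real-valued measurable function. The choice $g(x)=|x|^2/2$ gives half the squared error, up to a term that does not involve $x$. The choice $g=0$ gives linear optimization.

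**Theorem 3 (Selection guarantee).** *Let $x_1,\dots,x_M:\mathbb R^n\to\mathbb R^n$ be measurable, with $|x_i(y)-x_j(y)|\le D$ for all $i,j,y$. There is a randomized index $\hat\jmath$, computed from $O(\sqrt n)$ evaluations of each map, such that for all $\mu$ and $j$,*
$$\mathbb E\big[\ell(x_{\hat\jmath}(Y),\mu)-\ell(x_j(Y),\mu)\big]\le3\sigma D\,n^{1/4}\sqrt{1+\log M}.$$

**Theorem 4 (Price of selection).** *Let $\Lambda=\max\{1,\log n/\log(2+\log M)\}$. For all $n\ge1$, $M\ge2$ and $b>0$,*
$$c\,\Lambda^{-C}\sigma b\min\Big\{1,\frac{\sqrt{\log M}}{n^{1/4}}\Big\}\le\mathrm{Sel}_b(n,M)\le C\sigma b\min\Big\{1,\frac{\sqrt{\log M}}{n^{1/4}}\Big\}.$$

The lower bound needs more than the construction for Theorem 2. There, one bit moves the posterior mean by about $\sqrt n$ with probability about $n^{-1/2}$. The price of selection is governed by the first moment of this movement, which is then only of constant order. We apply the construction recursively, so that the movement becomes smaller and more frequent. After $O(\log\log n)$ levels, one bit moves the posterior mean by nearly $n^{1/4}$ with constant probability.

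## 4. Extensions

### 4.1 Policy Learning

Return to Example 2. Let $K\subseteq[0,1]^n$ be nonempty, convex and compact, and let $\phi$ be continuous and 1-strongly convex on $K$. For $\rho>0$ and $\theta$ in the unit ball of $\mathbb R^p$, define
$$x_\theta(y)=\arg\max_{x\in K}\big\{\langle\hat\mu_\theta(y),x\rangle-\rho\phi(x)\big\}.$$
We assume that the measurable maps $\hat\mu_\theta$ satisfy $|\hat\mu_\theta(y)-\hat\mu_{\theta'}(y)|\le\Gamma(\sqrt n+|y|)|\theta-\theta'|$. No continuity in $y$ is required.

**Corollary 1.** *There is a randomized choice $\hat\theta$ such that, for every $\mu\in[-1,1]^n$,*
$$\sup_\theta\frac1n\mathbb E\big\langle\mu,\,x_\theta(Y)-x_{\hat\theta}(Y)\big\rangle\le\frac{3\sigma\sqrt{1+p\log(1+2\Gamma n/\rho)}}{n^{1/4}}+\frac{2+\sigma}{n}.$$

The constraints defining $K$ may couple all the variables. The regularization level enters only through a logarithm, so it may be polynomially small.

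### 4.2 Random Design

Let $S$ consist of $n\ge2$ independent examples from a distribution $\mathcal D$ on $\mathcal X\times\{0,1\}$. Let $A_1,\dots,A_M$ be measurable learning algorithms that return predictors $f:\mathcal X\to[0,1]$, and let $R_{\mathcal D}(f)=\mathbb E(f(x)-y)^2$.

**Theorem 5.** *Suppose that $\mathcal D(y=1\mid x)\in[\alpha/2,1-\alpha/2]$ for a known $\alpha\in(0,1]$, and that unlabeled inputs can be sampled.*

*(i) There is a randomized convex combination $\hat f$ of $A_1(S),\dots,A_M(S)$ with*
$$\mathbb ER_{\mathcal D}(\hat f)\le\min_j\mathbb ER_{\mathcal D}(A_j(S))+\frac{C\log M}{\sqrt{\alpha n}}.$$
*It uses $O(\sqrt n)$ runs of each algorithm and $O(\sqrt n)$ unlabeled inputs in expectation.*

*(ii) For $\alpha=1/2$ and a known input distribution, there are algorithms for which every procedure has worst-case excess at least $c\min\{1,\log M/\sqrt n\}$.*

**Remark 1.** The noise assumption cannot simply be dropped. This follows from parities at the interpolation threshold, an example that Gastpar et al. (2024) use for a related purpose. Let $x$ and $\theta$ be uniform on $\mathbb F_2^{n+1}$, and let $y=\langle\theta,x\rangle$. Take as candidates the two Bayes predictors that assume a value of $\theta_1$. With probability above $1/4$, the inputs and the first basis vector are linearly independent. Two parities then fit the data, they disagree on half of all inputs, and $\theta_1$ identifies the correct one. The argument of Lemma 3 gives a price of at least $1/32$ for every $n$.

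## 5. Conclusion

We determined the price of aggregating arbitrary estimators on their own training data, including its asymptotic constant. We also determined the price of selection up to a polylogarithmic factor, which we have not removed for small $M$. Our guarantees hold in expectation, compare against the best expected risk, and use a known noise level. The candidates in the lower bounds are Bayes estimators that need not be efficiently computable. Natural next questions are the corresponding prices of convex and linear aggregation, and the case of unknown variance.

## Appendix A. Lemmas and Proofs for the Upper Bounds in Section 3

By rescaling, we take $\sigma=1$ in Appendices A and B.

**Lemma 1 (One more step).** *Let $P$ be the law of $S_0$. Suppose that one degradation step applied to $S_{-1}\sim P^-$ produces $S_0\sim P$ and a score vector $s_0$, and that $\chi^2(P\|P^-)\le\beta^2$. Let $w$ be the final weights computed from $S_0$, and let $v$ be obtained from $w$ and $s_0$ by (1). Then, for every $j$,*
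$$\mathbb E\log\frac{v_j}{w_j}\le\Big(\mathrm{TV}(P,P^-)+\frac1B\Big)\log\frac1{q_j}+2\beta.$$

*Proof.* Put $\lambda=\log(1/q_j)$. For a run of exactly $k$ steps, let $u_k$ be the final value of $q_j/w_j$. Then $u_0=1$ and $q_j\le u_k\le1/\beta$. Write $\mathbb E_P$ and $\mathbb E_-$ for runs started from $P$ and $P^-$.

Let $w^+=(1-\beta)v+\beta q$ and $u^+=q_j/w_j^+$. Given $N=k$, the vector $w^+$ is exactly the output of a run of $k+1$ steps started from $S_{-1}$. Since $v_j=w_j^+(1-\beta u^+)/(1-\beta)$,
$$\log\frac{v_j}{w_j}\le\log\frac{q_j}{w_j}-\log u^+-\beta u^++\log\frac1{1-\beta}.$$
Averaging over $N$ and shifting the index gives
$$\mathbb E\log\frac{v_j}{w_j}\le\frac1B\sum_{k=1}^B\Big(\mathbb E_P\log u_k-\mathbb E_-\log u_k-\beta\,\mathbb E_-u_k\Big)-\frac{\mathbb E_P\log u_B}{B}+\log\frac1{1-\beta}.$$

The two runs use the same kernel, so their laws have the same total variation distance and chi-square divergence as $P$ and $P^-$. The negative part of $\log u_k$ lies in $[0,\lambda]$, and its positive part is at most $\sqrt{u_k}$. We use total variation for the first part and Cauchy–Schwarz for the second. Each summand is then at most
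$$\lambda\,\mathrm{TV}(P,P^-)+\beta\sqrt{\mathbb E_-u_k}-\beta\,\mathbb E_-u_k\le\lambda\,\mathrm{TV}(P,P^-)+\beta/4.$$
Finally, $-\log u_B\le\lambda$ and $-\log(1-\beta)\le3\beta/2$. ∎

In the Gaussian model, we take $P=N(\mu,I_n)$ and $P^-=N(\mu,(1-h)I_n)$, and write $Y=Y_{-1}+W_0$. Let $\mathcal G$ be the $\sigma$-field generated by $N,Y_0,Y_1,\dots$. The weights $w$ are $\mathcal G$-measurable.

**Lemma 2.** *Under (2), the following hold.*

*(i) Given $\mathcal G$, the vector $W_0/h$ has law $N\big(\xi,\frac{1-h}{h}I_n\big)$.*

*(ii) $\chi^2(P\|P^-)\le\beta^2$ and $\mathrm{TV}(P,P^-)\le\beta/(2\sqrt\pi(1-h))$.*

*(iii) $\mathbb E\big[|\xi|^2\mathbf 1\{|\xi|>2\sqrt n\}\big]\le8/9$.*

*Proof.* Part (i) is Gaussian conditioning, since $N$ and the later increments are independent of $(Y_{-1},W_0)$.

For (ii), direct integration gives
$$1+\chi^2(P\|P^-)=\Big(1+\frac{h^2}{1-2h}\Big)^{n/2}\le e^{0.52\beta^2}\le1+\beta^2.$$
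The density $p_t$ of $N(\mu,tI_n)$ satisfies $\partial_tp_t(y)=p_t(y)(|y-\mu|^2/t-n)/(2t)$. Hence
$$\mathrm{TV}(P,P^-)\le\int_{1-h}^1\frac{\mathbb E(|\xi|^2-n)_+}{2t}\,dt.$$
With $a=n/2$, integration of the gamma density gives $\mathbb E(|\xi|^2-n)_+=2a^ae^{-a}/\Gamma(a)$. Stirling's lower bound on the gamma function shows that this is at most $\sqrt{n/\pi}$.

For (iii), note that $t\le4(t-n)^2/(9n)$ for $t>4n$, and that $\mathrm{Var}|\xi|^2=2n$. ∎

**Proof of Theorem 1.** Write $r_i=r_i(Y)$, $\bar r=\sum_iw_ir_i$, $\delta_i=r_i-\bar r$ and $\zeta=\hat f-\mu=\bar r+\xi$. Let $\bar s=|\bar r|^2/2+\langle W_0,\bar r\rangle/h$. Then
$$\log\frac{v_j}{w_j}=\eta(\bar s-s_0(j))-\log\sum_iw_ie^{-\eta(s_0(i)-\bar s)}.\tag{4}$$
By Lemma 2(i), the first term has conditional mean $\frac\eta2(|\zeta|^2-|r_j+\xi|^2)$ given $\mathcal G$.

For the second term, note that $s_0(i)-\bar s=\langle\bar r+W_0/h,\delta_i\rangle+|\delta_i|^2/2$. The Gaussian moment generating function and $\eta=(1-\varepsilon)h$ give
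$$\mathbb E\big[e^{-\eta(s_0(i)-\bar s)}\mid\mathcal G\big]\le\exp\Big(t_i-\frac{\varepsilon\eta}2|\delta_i|^2\Big),\qquad t_i:=-\eta\langle\zeta,\delta_i\rangle.\tag{5}$$
We always have $|\delta_i|\le4\sqrt n$. There are two cases.

- If $|\xi|\le2\sqrt n$, then $|\zeta|\le4\sqrt n$. Thus $|t_i|\le1/4$ and $t_i^2\le\varepsilon\eta|\delta_i|^2/2$. Since $e^{t-t^2}\le1+t$ for $t\ge-1/2$ and $\sum_iw_it_i=0$, the $w$-average of (5) is at most one.
- If $|\xi|>2\sqrt n$, then $|\zeta|$ and $|\delta_i|$ are at most $2|\xi|$. The $w$-average of (5) is at most $e^{4\eta|\xi|^2}$.

Jensen's inequality, (4) and Lemma 2(iii) now give
$$\mathbb E|\hat f-\mu|^2-\mathbb E|r_j+\xi|^2\le\frac2\eta\,\mathbb E\log\frac{v_j}{w_j}+\frac{64}9.$$

If $|\xi|\le2\sqrt n$, the projection defining $r_j$ does not increase the distance to $-\xi$. Otherwise, $|r_j+\xi|^2\le4|\xi|^2$. Hence $\mathbb E|r_j+\xi|^2\le\mathbb E|f_j(Y)-\mu|^2+32/9$.

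We apply Lemmas 1 and 2(ii), using $1/B\le\varepsilon\beta$ and $\beta/\eta=\sqrt n/(1-\varepsilon)$:
$$n\big(R(\hat f,\mu)-R(f_j,\mu)\big)\le\frac{\sqrt n}{1-\varepsilon}\left[\Big(\frac1{\sqrt\pi(1-h)}+2\varepsilon\Big)\log\frac1{q_j}+4\right]+11.$$
For $\varepsilon\le1/2$ and $h\le\varepsilon/32$, we have $((1-\varepsilon)(1-h))^{-1}\le1+3\varepsilon$. The right-hand side is therefore at most $\sqrt n\,[(\pi^{-1/2}+6\varepsilon)\log(1/q_j)+19]$. ∎

**Proof of Theorem 3.** For each $y$, let $x_*(y)$ be the first candidate that minimizes the in-sample cost $\ell(x_i(y),y)$. Put
$$e_i(y)=\ell(x_i(y),y)-\ell(x_*(y),y)\ge0,\qquad\delta_i(y)=x_i(y)-x_*(y).$$
At $y=Y$, we have $\ell(x_i,\mu)-\ell(x_*,\mu)=e_i+\langle\xi,\delta_i\rangle$.

Replace $x_i(y)$ by $x_*(y)$ whenever $e_i(y)>2D\sqrt n$, and redefine $e_i$ and $\delta_i$ accordingly. By Lemma 2(iii), this increases the expected cost by at most $D\,\mathbb E(|\xi|-2\sqrt n)_+\le4D/9$. A selection among the modified maps is a selection among the original ones.

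Take $h,\beta,B$ from (2) with $\varepsilon=1/2$, let $q$ be uniform, and use
$$s_k(i)=e_i(Y_k)+\tfrac1h\langle W_k,\delta_i(Y_k)\rangle,\qquad\eta=\frac{\sqrt{1+\log M}}{32Dn^{3/4}}.$$
Draw $\hat\jmath$ from $w$. The numbers $t_i=\mathbb E[s_0(i)\mid\mathcal G]=e_i+\langle\xi,\delta_i\rangle$ lie in an interval of length $D(2\sqrt n+|\xi|)$. Jensen's inequality, Lemma 2(i) and Hoeffding's lemma give
$$\mathbb E\Big[\log\sum_iw_ie^{-\eta s_0(i)}\,\Big|\,\mathcal G\Big]\le-\eta\sum_iw_it_i+\frac{\eta^2D^2}{2h}+\frac{\eta^2D^2(2\sqrt n+|\xi|)^2}8.$$
The last two terms have total mean at most $34n\eta^2D^2$. Lemmas 1 and 2 give $\mathbb E\log(v_j/w_j)\le2\beta(1+\log M)$, where $\beta=1/(64\sqrt n)$. Therefore
$$\mathbb E[t_{\hat\jmath}-t_j]\le\frac{1+\log M}{32\eta\sqrt n}+34n\eta D^2\le2.1\,Dn^{1/4}\sqrt{1+\log M}.$$
Adding $4D/9$ completes the proof. ∎

**Upper bounds in Theorems 2 and 4.** The estimator $Y$ has risk one. Together with Theorem 1 for uniform $q$, this gives the finite-sample bound in Theorem 2. The asymptotic bound follows by letting $M\to\infty$ and then $\varepsilon\to0$.

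For Theorem 4, apply Theorem 3 with $g(x)=|x|^2/2$ and $D=b\sqrt n$. The other term in the minimum comes from the selector $x_*$, whose expected excess cost is at most $D\,\mathbb E|\xi|\le D\sqrt n$. ∎

## Appendix B. Lemmas and Proofs for the Lower Bounds in Section 3

### B.1 Reduction to Side Information

A *labeled prior* is a random pair $(\mu,J)$, independent of $\xi$, such that $\|\mu\|_4<\infty$ and $J$ takes finitely many values. Define
$$\Delta=\mathbb E[\mu\mid Y,J]-\mathbb E[\mu\mid Y].$$
We call $m=\mathbb E|\Delta|^2$ its *gain* and $\kappa=\mathbb E|\Delta|^4/m^2$ its *kurtosis*. Hölder's inequality gives $\mathbb E|\Delta|\ge\sqrt{m/\kappa}$. Appending zero coordinates to $\mu$ changes none of these quantities.

**Lemma 3.** *For a labeled prior on $\mathbb R^n$ with at most $M$ labels,*
$$\mathrm{Agg}(n,M)\ge\frac mn,\qquad\mathrm{Sel}_b(n,M)\ge\frac{b\,\mathbb E|\Delta|}{\sqrt n}.$$

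*Proof.* Let $a(y)=\mathbb E[\mu\mid Y=y]$ and $a_j(y)=\mathbb E[\mu\mid Y=y,J=j]$. For any candidates, the worst-case excess of $\hat f$ is at least the prior average of $R(\hat f,\mu)-R(f_J,\mu)$.

For aggregation, take $f_j=a_j$. Since $a$ minimizes the Bayes risk, this average is at least $(\mathbb E|a-\mu|^2-\mathbb E|a_J-\mu|^2)/n=m/n$.

For selection, take $f_j=a+tu_j$, where $t=b\sqrt n/2$ and $u_j(y)$ is the unit vector in the direction of $a_j(y)-a(y)$. Use a fixed unit vector when this difference is zero. Given $Y$, all candidates have the same posterior risk. Every selector therefore has $\mathbb E|\hat f-\mu|^2=\mathbb E|a-\mu|^2+t^2$. In contrast, $\mathbb E|f_J-\mu|^2=\mathbb E|a-\mu|^2+t^2-2t\,\mathbb E|\Delta|$. ∎

### B.2 Revealing Hash Bits

Let $X$ take countably many values, and let $Z$ be an observation. Put
$$p(x)=\mathbb P(X=x\mid Z),\qquad\iota=-\log_2p(X).$$
Let $V=V(X,Z)$ be a random vector with $\mathbb E[V\mid Z]=0$ and $\|V\|_4<\infty$.

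Let $H_1,H_2,\dots$ be random functions whose values $H_i(x)$ are independent fair bits, independent of everything else. Let $\mathcal F_r$ be generated by $Z$, all of these functions, and the bits $H_1(X),\dots,H_r(X)$. Then $U_r=\mathbb E[V\mid\mathcal F_r]$ is a martingale with $U_0=0$.

**Lemma 4.** *For an integer $r\ge0$ and $t>0$, let $\gamma=\big\|\mathbb E[V\mathbf 1\{\iota<r+t\}\mid Z]\big\|_1$. Then*
$$\|U_r\|_2\ge\|V\mathbf 1\{\iota\le r-t\}\|_2-2^{1-t/4}\|V\|_4,\tag{6}$$
$$\|U_r\|_2\le\|V\mathbf 1\{\iota<r+t\}\|_2+\big(2^{-t/2}\|V\|_2+\gamma\big)^{1/3}\|V\|_4^{2/3}.\tag{7}$$

*Proof.* The first $r$ functions partition the values of $X$ into $2^r$ bins.

For (6), let $X'$ be a conditionally independent copy of $X$ given $\mathcal F_r$, and let $V'=V(X',Z)$. Given $(X,Z)$, the expected $p$-mass of the other values in the bin of $X$ is at most $2^{-r}$. Hence $\mathbb P(X'\ne X\mid X,Z)\le2^{-r}/p(X)$. On the event $E=\{\iota\le r-t\}$, this is at most $2^{-t}$. By the Jensen and Cauchy–Schwarz inequalities,
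$$\mathbb E\big[|V-U_r|^2\mathbf 1_E\big]\le\mathbb E\big[|V-V'|^2\mathbf 1_E\big]\le4\|V\|_4^2\,2^{-t/2}.$$
Now use $\|U_r\|_2\ge\|U_r\mathbf 1_E\|_2$ and the triangle inequality.

For (7), call $x$ *light* if $p(x)\le2^{-r-t}$, and put $U'=\mathbb E[V\mathbf 1\{X\text{ is light}\}\mid\mathcal F_r]$. Fix $Z$. For each bin, let $T$ be the sum of $p(x)V(x,Z)$ over its light values. Given $Z$ and the functions, the mean of $|U'|$ is the sum of $|T|$ over the bins.

Over the random functions, each $T$ has mean $-2^{-r}\mathbb E[V\mathbf 1\{\iota<r+t\}\mid Z]$. Its mean squared deviation is at most
$$2^{-r}\sum_{x\text{ light}}p(x)^2|V(x,Z)|^2\le2^{-2r-t}\,\mathbb E[|V|^2\mid Z].$$
Summing over the bins and averaging over $Z$ gives $\|U'\|_1\le2^{-t/2}\|V\|_2+\gamma$. Conclude by using $\|U'\|_2\le\|U'\|_1^{1/3}\|U'\|_4^{2/3}$ and $\|U_r-U'\|_2\le\|V\mathbf 1\{\iota<r+t\}\|_2$. ∎

**Lemma 5 (Transition window).** *For every $\delta>0$ there is $C_\delta$ with the following property. If $\|V\|_4\le2\|V\|_2$ and $\mathrm{Var}(\iota)\le\nu$, where $\nu\ge1$, then there are integers $0\le r_0<r_1\le r_0+C_\delta\sqrt\nu$ with*
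$$\|U_{r_0}\|_2^2\le\delta\|V\|_2^2,\qquad\|U_{r_1}\|_2^2\ge(1-\delta)\|V\|_2^2.$$

*Proof.* For $t\ge1$, take
$$r_0=\max\{0,\lfloor\mathbb E\iota-t\sqrt\nu-t\rfloor\},\qquad r_1=\lceil\mathbb E\iota+t\sqrt\nu+t\rceil.$$
Then $r_1-r_0\le6t\sqrt\nu$. The event $E=\{|\iota-\mathbb E\iota|>t\sqrt\nu\}$ has probability at most $t^{-2}$, so $\|V\mathbf 1_E\|_2\le2\|V\|_2/\sqrt t$.

If $r_0=0$, then $U_{r_0}=0$. Otherwise $\{\iota<r_0+t\}\subseteq E$, so both $\gamma$ and the first term of (7) are at most $2\|V\|_2/\sqrt t$. Also, $\{\iota\le r_1-t\}\supseteq E^c$. Both claims follow from Lemma 4 when $t$ is large enough in terms of $\delta$. ∎

We turn martingale increments into labeled priors as follows. Suppose that $(\mu,X)$ is independent of $\xi$, that $Z=Y$, and that $V=\mathbb E[\mu\mid Y,X]-\mathbb E[\mu\mid Y]$. Then $\mathbb E[\mu\mid\mathcal F_r]=\mathbb E[\mu\mid Y]+U_r$.

For $r<r'$, condition on the functions $H_i$ and on the first $r$ bits. This conditioning does not involve $\xi$. The conditional law of $\mu$, labeled by the next $r'-r$ bits, is therefore a labeled prior, and it has
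$$\Delta=U_{r'}-U_r.\tag{8}$$

**Lemma 6 (Compression).** *There are absolute constants $c_0\in(0,1)$ and $C_0$ with the following property. Suppose that a prior on $\mathbb R^d$ with two labels has gain $m>0$ and kurtosis $\kappa$. Let $k\ge\kappa$ and $L\ge1$ be integers, and put $\theta=\min\{1,L/\sqrt k\}$. Then there is a prior on $\mathbb R^{kd}$ with at most $2^L$ labels, gain at least $c_0\theta km$, and kurtosis at most $C_0/\theta$.*

*Proof.* Take $k$ independent copies of the prior, and let $X$ be the vector of their labels. Then $V=(\Delta_1,\dots,\Delta_k)$. With $G=km$,
$$\mathbb E|V|^2=G,\qquad\mathbb E|V|^4\le k^2m^2+k\kappa m^2\le2G^2.$$
The variable $\iota$ is a sum of $k$ independent terms. Each has second moment at most $2\max_{0<p\le1}p\log_2^2p<3$, so $\mathrm{Var}(\iota)\le3k$.

Apply Lemma 5 with $\delta=1/4$. Divide the window into $N_0\le C/\theta$ blocks of at most $L$ bits, and let $D_1,\dots,D_{N_0}$ be the corresponding increments of $U$. Orthogonality of martingale increments gives $\sum_i\mathbb E|D_i|^2\ge G/2$.

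For vectors $u,z$, we have
$$|u+z|^4\ge|u|^4+4|u|^2\langle u,z\rangle+\tfrac13|z|^4.$$
Indeed, after expanding the left-hand side, the terms beyond the first two sum to at least $6\langle u,z\rangle^2+4\langle u,z\rangle|z|^2+|z|^4\ge|z|^4/3$. Applying this inequality along the martingale gives $\sum_i\mathbb E|D_i|^4\le3\,\mathbb E|V|^4\le6G^2$. Hence some block satisfies
$$\mathbb E\Big[|D_i|^2-\frac{|D_i|^4}{24G}\Big]\ge\frac G{4N_0}.$$

Fix the functions and the preceding bits so that this inequality holds conditionally. By (8), we obtain a labeled prior with gain $m'\ge G/(4N_0)$ and $\mathbb E|\Delta|^4\le24Gm'$. Its kurtosis is at most $24G/m'\le96N_0$. ∎

### B.3 Proofs of the Lower Bounds

The *base prior* has $\mu=J$ uniform on $\{-1,1\}$. Its gain $m_0>0$ and its kurtosis $\kappa_0$ are absolute constants. We enlarge $C_0$ so that it is an integer with $C_0\ge\kappa_0$. Throughout, $L=\lfloor\log_2M\rfloor$. For $n<C_0$, the finite-sample lower bounds in Theorems 2 and 4 follow from Lemma 3 and the base prior, padded with zeros.

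**Lower bounds in Theorem 2.** For $n\ge C_0$, apply Lemma 6 to the base prior with $k=n$. The resulting gain is at least $c_0m_0\min\{n,L\sqrt n\}$. Lemma 3 gives the finite-sample bound.

For the sharp constant, let the $\mu_i$ be independent $N(0,\tau^2)$ variables, and let $X_i=\lfloor\mu_i/\epsilon\rfloor$. Given $Y_i$, the residual $\zeta_i=\mu_i-\mathbb E[\mu_i\mid Y_i]$ is $N(0,m_*)$, where $m_*=\tau^2/(1+\tau^2)$. The coordinates of $V$ satisfy $|V_i-\zeta_i|\le\epsilon$. By the mean value theorem,
$$-\log\mathbb P(X_i\mid Y_i)=\text{const}+\frac{(\zeta_i+\epsilon_i)^2}{2m_*},\qquad|\epsilon_i|\le\epsilon.$$
Let $\bar m=\mathbb EV_i^2$, and let $\nu$ be the variance of the last display. As $\epsilon\to0$, we have $\bar m\to m_*$ and $\nu\to1/2$.

Fix $\tau$, a small $\epsilon$ and a real number $s$. Apply Lemma 4 with
$$r=r(s)=\Big\lfloor\mathbb E\iota+\frac{s\sqrt{n\nu}}{\log2}\Big\rfloor,\qquad t=n^{1/4}.$$
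Here $r\ge0$ for large $n$, because $\mathbb E\iota$ is a positive multiple of $n$. Given $Y$, the coordinates of $V$ are independent and centered, with variances at most one. Thus $|\mathbb E[V\mathbf 1_E\mid Y]|\le1$ for every event $E$, and so $\gamma\le1$. Since $\|V\|_4=O(\sqrt n)$, the error terms in (6) and (7) are $o(\sqrt n)$.

Moreover, $|V|^2/n\to\bar m$ in $L^1$. By the central limit theorem, both events in Lemma 4 have probability tending to $\Phi(s)$. Therefore
$$\|U_{r(s)}\|_2^2/n\to\bar m\,\Phi(s).$$

Now take $s>0$. Since $M\to\infty$ and $L=o(\sqrt n)$, the interval from $r(-s)$ to $r(s)$ splits into $(1+o(1))\,2s\sqrt{n\nu}/\log M$ blocks of at most $L$ bits. Choose the block with the largest mean squared increment. By (8) and Lemma 3,
$$\liminf\frac{\sqrt n\,\mathrm{Agg}(n,M)}{\log M}\ge\frac{\bar m\,(\Phi(s)-\Phi(-s))}{2s\sqrt\nu}.$$
Letting $s\to0$, then $\epsilon\to0$, and then $\tau\to\infty$ gives $1/\sqrt\pi$. ∎

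**Proof of Proposition 1.** Put $\delta=1/(4A)$. Let $k$ be the largest integer in $[0,n]$ with $C_\delta\sqrt{3k}\le L$.

If $k<\kappa_0$, then $\min\{n,L^2\}$ is bounded in terms of $A$. Use the padded base prior, with its two support points as constant candidates. The better candidate has zero risk, while every estimator has Bayes risk at least $m_0/n$.

Otherwise, take $k$ copies of the base prior, padded with zeros, and let $X=\mu$. The Bayes squared error given $\mathcal F_r$ is $\|V\|_2^2-\|U_r\|_2^2$. Lemma 5 applies as in the proof of Lemma 6. It shows that the error at $r_0$ exceeds $A$ times the error at $r_1$ by at least
$$(1-\delta-A\delta)\,km_0\ge km_0/2.$$
Fix the functions and the first $r_0$ bits so that this holds conditionally. The remaining bits take at most $M$ values, and we use the corresponding posterior means as candidates. The argument of Lemma 3 gives the lower bound $km_0/(2n)$, and $k$ is at least a multiple of $\min\{n,L^2\}$ that depends only on $A$. ∎

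**Lower bound in Theorem 4.** Suppose that $n\ge C_0$, and define
$$n_t=C_0^3\,(2L^2)^{2^t},\qquad t=0,1,\dots.$$
These integers satisfy $n_{t-1}=C_0\sqrt{C_0n_t}$. Let $T\ge0$ be the largest integer with $C_0\,n_0\cdots n_{T-1}\le n$, and let $k=\lfloor n/(n_0\cdots n_{T-1})\rfloor$. Then $C_0\le k<C_0n_T$, and the product $d=k\,n_0\cdots n_{T-1}$ lies in $[n/2,n]$.

If $T=0$, then $n=k<2C_0^4L^2$. One application of Lemma 6 to the base prior gives gain at least $cn$ and bounded kurtosis. Thus $\mathbb E|\Delta|\ge c\sqrt n$, and Lemma 3 gives the claim.

If $T\ge1$, start from the base prior and apply Lemma 6 successively with $k,n_{T-1},\dots,n_0$ copies. Use one label bit at every step except the last, where we use $L$ bits.

Each application is valid. The first has $k\ge\kappa_0$. A one-bit step with at most $C_0n_t$ copies produces kurtosis at most $C_0\sqrt{C_0n_t}=n_{t-1}$, which is the number of copies in the next step.

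A one-bit step multiplies the gain by at least $c_0$ times the square root of the number of copies. The last step has $\theta=L/\sqrt{n_0}=(2C_0^3)^{-1/2}$, so it multiplies the gain by at least $c_0L\sqrt{n_0}$. The final prior therefore has bounded kurtosis and gain at least $c_0^{T+1}m_0L\sqrt d$. Consequently,
$$\mathbb E|\Delta|\ge c\,c_0^{T/2}\sqrt L\,n^{1/4}.$$
Since $n_{T-1}\le n$, we have $2^{T-1}\le\log n/\log(2L^2)\le C\Lambda$. Hence $c_0^{T/2}\ge c\,\Lambda^{-C}$. Padding to dimension $n$ and applying Lemma 3 completes the proof. ∎

## Appendix C. Proofs for Section 4

**Proof of Corollary 1.** We use the Lipschitz property of a strongly regularized optimization oracle (Nesterov 2005; Qi et al. 2021, Proposition 2). In our setting, adding the strong concavity inequalities at the two maximizers gives
$$\rho|x_\theta-x_{\theta'}|^2\le\langle\hat\mu_\theta-\hat\mu_{\theta'},\,x_\theta-x_{\theta'}\rangle.$$
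Thus $|x_\theta-x_{\theta'}|\le|\hat\mu_\theta-\hat\mu_{\theta'}|/\rho$.

The unit ball has a net of radius $\rho/(\Gamma n)$ with at most $(1+2\Gamma n/\rho)^p$ points. We have $|\mu|\le\sqrt n$ and $\mathbb E|Y|\le(1+\sigma)\sqrt n$. Moving $\theta$ to the net therefore changes $\mathbb E\langle\mu,x_\theta(Y)\rangle/n$ by at most $(2+\sigma)/n$. Apply Theorem 3 to the net, with $g=0$ and $D=\sqrt n$. ∎

**Proof of Theorem 5(i).** We may assume that $\alpha n\ge16$, since the risks are at most one. Let $Q$ be the law of a fresh input with a uniformly random label, and let $\varphi=dQ/d\mathcal D\le1/\alpha$. Take uniform $q$ and
$$h=1/n,\qquad\beta=2/\sqrt{\alpha n},\qquad B=\lceil1/\beta\rceil,\qquad\eta=1/2.$$

A degradation step replaces each example, independently with probability $h$, by a draw from $Q$. If no example is replaced, all scores are zero. Otherwise, $s_k(j)$ is the squared loss of $A_j(S_k)$ on the first removed example.

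Let $\mathcal D^-=(\mathcal D-hQ)/(1-h)$. One step maps $P^-=(\mathcal D^-)^n$ to $P=\mathcal D^n$, and
$$\chi^2(\mathcal D\|\mathcal D^-)=\mathbb E_{\mathcal D}\frac{h^2(\varphi-1)^2}{(1-h)(1-h\varphi)}\le\frac{2h^2}\alpha.$$
Thus $\chi^2(P\|P^-)\le e^{2/(\alpha n)}-1\le\beta^2$. Since $\mathrm{TV}(P,P^-)\le\beta$, Lemma 1 gives $\mathbb E\log(v_j/w_j)\le2\beta(1+\log M)$.

Put $\hat f=\sum_iw_iA_i(S)$. Given $S=(z_1,\dots,z_n)$ and the later steps, the step from $S_{-1}$ removed an example with probability
$$p(S)=1-\prod_i(1-h\varphi(z_i)).$$
On that event, the first removed example has conditional law $\mathcal D^-$. The function $t\mapsto e^{-(t-y)^2/2}$ is concave on $[0,1]$, so
$$\mathbb E\log\frac{v_j}{w_j}\ge\tfrac12\,\mathbb E\Big[p(S)\big(R_{\mathcal D^-}(\hat f)-R_{\mathcal D^-}(A_j(S))\big)\Big].$$

Replacing $\mathcal D^-$ by $\mathcal D$ changes the risk difference by at most $2h$. Also, $\bar p:=\mathbb Ep(S)=1-(1-h)^n\ge1/2$, and the Efron–Stein inequality gives $\mathrm{Var}\,p(S)\le nh^2\,\mathrm{Var}\,\varphi\le1/(\alpha n)$. Risk differences lie in $[-1,1]$, so
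$$\bar p\;\mathbb E\big[R_{\mathcal D}(\hat f)-R_{\mathcal D}(A_j(S))\big]\le4\beta(1+\log M)+\frac2n+\frac1{\sqrt{\alpha n}}.$$
This proves the bound. There are at most $B=O(\sqrt n)$ steps, each using one unlabeled input in expectation. ∎

**Proof of Theorem 5(ii).** Let the input be uniform on $\{1,\dots,n\}$. Draw $X$ uniformly from $\{-1,1\}^n$, and let $\mathcal D(y=1\mid x)=1/2+X_x/4$. The excess risk of a predictor $f$ over the regression function is
$$\frac1n\sum_x\big(f(x)-\tfrac12-\tfrac14X_x\big)^2.$$

Take $Z=S$ and $V=X-\mathbb E[X\mid S]$. Then $|V|^2\le4n$. Counting unobserved inputs gives $\mathbb E|V|^2\ge n(1-1/n)^n\ge n/4$. Hence $\|V\|_4\le2\|V\|_2$.

Let $t_x$ be the number of examples at $x$ with $2y-1=X_x$, minus the number with $2y-1\ne X_x$. Then
$$\iota=\sum_x\log_2(1+3^{-t_x}).$$
This is a function of $n$ independent pairs, each consisting of an input and an agreement indicator. Changing one pair changes $\iota$ by at most $2\log_23<4$. The Efron–Stein inequality gives $\mathrm{Var}(\iota)\le8n$.

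By Lemma 5 with $\delta=1/4$, some block of at most $\lfloor\log_2M\rfloor$ hash bits reduces the Bayes squared error for $X$ by at least $c\min\{n,\sqrt n\log M\}$. Fix the functions and the preceding bits so that this holds conditionally. This changes the prior on $X$ and leaves the law of $S$ given $X$ unchanged.

Let $A_j(S)$ be the posterior mean of the regression function when the block has value $j$. The argument of Lemma 3 shows that every procedure has worst-case excess at least $c\min\{1,\log M/\sqrt n\}$. ∎
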